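\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=28mm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cl}[1]{\mathcal{P}_{\mathrm{#1}}}

\begin{document}

\title{Stochastic leverage effect under weak white noise:\\ optimal rates by the Fourier method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The integrated leverage and the stochastic leverage effect are estimated from $n$ prices whose microstructure noise obeys the moment bounds of a white noise, but need not be stationary or mixing. The minimax rate for the integrated leverage, which is $n^{-1/8}$ under i.i.d.\ noise, is shown to be $n^{-1/9}$ if the noise is independent of the price, $n^{-1/10}$ if it is conditionally centred, and $n^{-1/12}$ if it is endogenous. For the stochastic leverage effect the three rates are $n^{-2/19}$, $n^{-1/10}$ and $n^{-1/12}$. The lower bounds hold even for uncorrelated noise with known constant variance, and they are attained by Fourier estimators. The known divergence of the mean squared error of the Fourier leverage estimator is traced to two observations, and its exact order is found.
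\end{abstract}

\section{Introduction}

Falling prices tend to come with rising volatility. This regularity, documented by Black \cite{B} and Christie \cite{C}, is called the leverage effect. With intra-daily data on a window $[0,1]$, it is measured by the \emph{integrated leverage} $\eta$ of the logarithmic price $p$ and its volatility $\sigma^2$, or by the \emph{stochastic leverage effect} $R$, see \cite{AJ,CS}:
\begin{equation}\label{targets}
\eta=\langle p,\sigma^2\rangle_1,\qquad R=\frac{\eta}{\sqrt{Q\Gamma}},\qquad\text{where}\quad Q=\langle p,p\rangle_1,\quad \Gamma=\langle\sigma^2,\sigma^2\rangle_1 .
\end{equation}

In the absence of microstructure noise, $\eta$ and $\Gamma$ can be estimated from $n$ prices at the rate $n^{-1/4}$, by realized covariances \cite{AJ,WM} or by the Fourier method \cite{MT,TLMM}. In its presence, pre-averaging gives the rate $n^{-1/8}$, see \cite{AFLWY,WM} for $\eta$ and \cite{LLZ} for $\Gamma$. Observed noise, however, is serially dependent and changes during the day \cite{JLZ}. The most general result for $\eta$ that we know is due to Xiong, Chen and Wang \cite{XCW}. They retain the rate $n^{-1/8}$ when the noise is a stationary mixing sequence multiplied by a semimartingale. The autocorrelations of the noise are then still the same at all times.

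The Fourier estimator of the integrated leverage (FEL) of \cite{CS15} suggests that no such model should be needed. It does not estimate any feature of the noise, and merely discards the high frequencies. Curato and Sanfelici \cite{CS} rely on this automatic filtering to estimate $R$ from tick data. They also find that, already for i.i.d.\ noise, the FEL is asymptotically unbiased while its mean squared error diverges. This leads to our question. How well can $\eta$ and $R$ be estimated if all we know about the noise is what makes filtering possible, namely that it is nowhere larger than a white noise? And does the FEL achieve this accuracy?

Our answer has two parts. First, we show that the divergence is caused by the first and the last observation. Once these two prices are replaced by local averages, the FEL converges without any stationarity, mixing or exogeneity of the noise. Secondly, we prove that the resulting rates, listed in Table \ref{tab}, cannot be improved by any estimator. In particular, weakening ``i.i.d.''\ to ``uncorrelated with constant variance'' changes the optimal rate, even when the noise is independent of the price. In that case $R$ is also strictly harder to estimate than $\eta$. For the last three classes of the table we know of no earlier upper bound, and of no lower bound beyond $n^{-1/8}$.

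\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llcccc}
\hline
 & & \multicolumn{2}{c}{$\eta$} & \multicolumn{2}{c}{$R$}\\
Class & Noise & rate & $N$ & rate & $N$\\
\hline
$\cl{iid}$ & i.i.d. & $n^{-1/8}$ & $n^{1/4}$ & \multicolumn{2}{c}{see Remark \ref{scope}}\\
$\cl{ind}$ & independent of the price & $n^{-1/9}$ & $n^{2/9}$ & $n^{-2/19}$ & $n^{4/19}$\\
$\cl{cond}$ & conditionally centred & $n^{-1/10}$ & $n^{1/5}$ & $n^{-1/10}$ & $n^{1/5}$\\
$\cl{all}$ & possibly endogenous & $n^{-1/12}$ & $n^{1/6}$ & $n^{-1/12}$ & $n^{1/6}$\\
\hline
\end{tabular}
\caption{Minimax rates, attained with the cutting frequencies $N$ and $M=N^2$.}\label{tab}
\end{table}

The closest work on lower bounds is that of Liu \cite{Liu}, who treats jumps in the absence of noise. There, a hidden shift of the volatility of size $\epsilon^2$ with bounded drift moves $\eta$ and $\Gamma$ by $\epsilon$, which gives a square-root law for the rates. We use a perturbation of this type and, as in \cite{Hof,Liu}, we condition on the processes driving the volatility. Our exponents $1/10$ and $1/12$ follow the square-root law. The exponents $1/9$ and $2/19$ do not, because a noise that is independent of the price cannot track the shift it has to hide. Each of them needs its own construction.

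Section \ref{s2} contains the assumptions and the estimators. Section \ref{s3} gives their finite sample properties and the choice of the cutting frequencies. Section \ref{s4} states the lower bounds, and Section \ref{s5} concludes. All proofs are collected in the Appendix.

\section{Estimation of the stochastic leverage effect without a noise model}\label{s2}

The efficient price and its volatility solve
\begin{equation}\label{mod}
dp(t)=a(t)\,dt+\sigma(t)\,dW(t),\qquad d\sigma^2(t)=b(t)\,dt+\gamma(t)\,dZ(t),
\end{equation}
where $W$ and $Z$ are Brownian motions for a filtration $(\F_t)_{t\le1}$, with an arbitrary correlation process. We write $\F=\F_1$, denote the norm of $L^q(\PP)$ by $\|\cdot\|_q$ and the Euclidean norm by $|\cdot|$, and fix $K\ge1$.
\begin{itemize}
\item {\bf (H1)} The processes $a,b,\sigma,\gamma$ are progressively measurable, and the norms $\|a(t)\|_8$, $\|b(t)\|_8$, $\|\sigma(t)\|_8$, $\|\gamma(t)\|_8$ are at most $K$ for all $t\in[0,1]$.
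\end{itemize}
We observe $\widetilde p(t_j)=p(t_j)+\zeta_j$ at the times $t_j=j/n$, $j=0,\dots,n$. The law of the noise $\zeta=(\zeta_0,\dots,\zeta_n)$ may depend on $n$. We consider four increasingly strong assumptions on it.
\begin{itemize}
\item {\bf (H2)} $\E[\zeta]=0$, and $\E\big[|\sum_j\lambda_j\zeta_j|^8\big]\le K^8|\lambda|^8$ for every $\lambda\in\mathbb R^{n+1}$.
\item {\bf (H3)} Assumption (H2) holds almost surely with $\E[\,\cdot\mid\F]$ in place of $\E$.
\item {\bf (H4)} Assumption (H2) holds and $\zeta$ is independent of $\F$.
\item {\bf (H5)} Assumption (H4) holds and the $\zeta_j$ are i.i.d.
\end{itemize}
Together with (H1), they define the classes $\cl{all}\supset\cl{cond}\supset\cl{ind}\supset\cl{iid}$, in this order.

\begin{Remark}
By Burkholder's inequality, (H2) holds for martingale differences with bounded eighth moments. It is preserved, up to the value of $K$, by linear maps of bounded operator norm. Hence (H4) covers moving averages of bounded order whose bounded coefficients vary arbitrarily in time. Under (H3) these coefficients may depend on the price and volatility paths. Under (H2) the noise may also be correlated with the returns, as is $\zeta_j=\sqrt n\int_{t_{j-1}}^{t_j}\sigma\,dW$.
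\end{Remark}

\subsection{Fourier estimator of the integrated leverage}

We replace $\widetilde p(t_0)$ by the mean of the first $\lfloor\sqrt n\rfloor$ observations and $\widetilde p(t_n)$ by the mean of the last $\lfloor\sqrt n\rfloor$. This treatment of the end points comes from the theory of realized kernels \cite{BHLS}. All other prices are left unchanged. Let $\bar\delta_0,\dots,\bar\delta_{n-1}$ be the resulting returns, and put
\[
e_s(t)=\mathrm e^{2\pi\ii st},\qquad y_s=\sum_{j=0}^{n-1}e_{-s}(t_j)\,\bar\delta_j .
\]
Throughout, $n\ge40$ and the integer cutting frequencies satisfy
\begin{equation}\label{range}
4\le N^2\le M\le\sqrt n,\qquad\text{so that}\quad \alpha:=M^2/n\le1 .
\end{equation}
We use the frequency bands $S_1=\{|s|\le M\}$ and $S_2=\{M<|s|\le2M\}$. For sequences $u,v$, for $k=1,2$ and $|l|\le N$, let
\[
\Phi^k_l(u,v)=\frac1{|S_k|}\sum_{s\in S_k}u_sv_{l-s},\qquad w^k_l(u,v)=2\pi\ii l\,\Phi^k_l(u,v),\qquad (u,v)_N=\frac1{2N+1}\sum_{|l|\le N}u_l\overline{v_l}.
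\]
Then $\Phi^1_l(y,y)$ is the estimator of Malliavin and Mancino \cite{MM} for the $l$-th Fourier coefficient of $\sigma^2$. With $\hat w^k=w^k(y,y)$ we define
\[
\hat\eta=(\hat w^1,y)_N .
\]
The same formula applied to the unmodified prices is the FEL studied in \cite{CS}, which we denote by $\widetilde\eta$.

\subsection{Fourier estimator of the stochastic leverage effect}

Let $\one$ be the constant sequence $1$. We estimate the denominator of (\ref{targets}) through
\[
\hat Q=\Phi^1_0(y,y),\qquad \hat\Gamma=(\hat w^1,\hat w^2)_N-(\hat w^1,\one)_N\,(\one,\hat w^2)_N .
\]
The estimator $\hat\Gamma$ is a variant of those in \cite{SCM,TLMM}. The use of two disjoint bands replaces the quarticity correction of \cite{TLMM}, and the centring removes the boundary term $\sigma^2(1)-\sigma^2(0)$. Finally, $\hat R$ is the point of $[-1,1]$ closest to $\hat\eta/(\hat Q\hat\Gamma)^{1/2}$, with $\hat R=0$ if $\hat Q\hat\Gamma\le0$. As $R$ is a ratio, we measure its error on the event
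\[
G=\{Q\ge1/K,\ \Gamma\ge1/K\}.
\]

\section{Finite sample properties of the Fourier estimators}\label{s3}

We first locate the source of the divergence found in \cite[Theorem 3.2]{CS}. Let $D_N=(2N+1)^{-1}\sum_{|l|\le N}e_l$ be the normalized Dirichlet kernel.

\begin{Theorem}\label{T1}
Fix a model (\ref{mod}) and a law of $\zeta_0$ such that (H1) and (H5) hold, and let $N\to\infty$ subject to (\ref{range}). Then
\[
\widetilde\eta-(\zeta_n-\zeta_0)^2\int_0^1D_N'(t)\,dp(t)
\]
is bounded in $L^2$, and
\[
\frac1N\,\E[(\widetilde\eta-\eta)^2]\longrightarrow\frac{\pi^2}3\,\E[(\zeta_1-\zeta_0)^4]\;\E[\sigma^2(0)+\sigma^2(1)].
\]
\end{Theorem}

The Fourier method joins the two ends of the window and reads $\zeta_n-\zeta_0$ as a price jump. In the range (\ref{range}) the mean squared error therefore grows only like $N$, and not like the order $n^2N$ that appears in the termwise calculation of \cite{CS}. Averaging the end points removes this jump.

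\begin{Theorem}\label{T2}
Assume (\ref{range}). There is a constant $C$, depending only on $K$, such that
\[
\|\hat\eta-\eta\|_2\le C\big(N^{-1/2}+\varrho_\eta\big),\qquad \|(\hat R-R)1_G\|_2\le C\big(N^{-1/2}+\varrho_R\big),
\]
where
\begin{enumerate}
\item $\varrho_\eta=\varrho_R=\sqrt{N\alpha}$ on $\cl{all}$;
\item $\varrho_\eta=\varrho_R=\sqrt N\,\alpha$ on $\cl{cond}$;
\item $\varrho_\eta=\alpha$ and $\varrho_R=N\alpha^2$ on $\cl{ind}$.
\end{enumerate}
On $\cl{iid}$ the first inequality holds with $\varrho_\eta=0$.
\end{Theorem}

\begin{Remark}
The bounds can be read as follows. The filtered noise adds to $\sigma^2$ a spurious volatility of size $\alpha$, or of size $\sqrt\alpha$ if it is correlated with the returns. Differentiation amplifies it by $\sqrt N$. If it is independent of the price, its covariation with $dp$ averages out and the factor $\sqrt N$ is regained. Its covariation with itself does not average out, and contributes $N\alpha^2$ to $\hat\Gamma$.
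\end{Remark}

\subsection{Selection of the cutting frequency parameters}

The bounds do not decrease with $M$, so we take $M=N^2$ and $\alpha=N^4/n$. Equating $N^{-1/2}$ with $N^{5/2}/\sqrt n$, $N^{9/2}/n$, $N^4/n$ and $N^9/n^2$ gives $N=n^{1/6}$, $n^{1/5}$, $n^{2/9}$ and $n^{4/19}$. On $\cl{iid}$ we take the largest value allowed by (\ref{range}).

\begin{Corollary}\label{cor}
Let $N$ be the integer part of a value in Table \ref{tab}, and $M=N^2$. Uniformly over the corresponding class, $\|\hat\eta-\eta\|_2$, respectively $\|(\hat R-R)1_G\|_2$, is at most a constant times the rate in the table.
\end{Corollary}

\section{Optimality of the rates in the presence of microstructure noise}\label{s4}

\begin{Theorem}\label{T3}
There are absolute constants $K_0,c>0$ such that the following holds for $K\ge K_0$ and all large $n$. Let $r_n$ be one of the seven rates in Table \ref{tab}, with its class $\mathcal P$ and its target $\vartheta\in\{\eta,R\}$. For every estimator $\hat\vartheta$ there is a model in $\mathcal P$ under which
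\[
\PP\big(\{|\hat\vartheta-\vartheta|\ge c\,r_n\}\cap G\big)\ge\tfrac14 .
\]
In this model $a=0$, the coefficients are bounded by $K_0$, $\sigma^2\ge1$, and the noise is sub-Gaussian and exactly white: $\E[\zeta_j\zeta_k]=2\cdot1_{\{j=k\}}$.
\end{Theorem}

Together with Corollary \ref{cor}, this shows that the entries of Table \ref{tab} are the minimax rates, with no logarithmic gap. Neither further moments of the noise nor exact knowledge of its covariance matrix can improve them.

\begin{Remark}\label{scope}
The first row of the table is the familiar rate and serves as a benchmark. Our proof gives the lower bound $n^{-1/8}$ for $R$ on $\cl{iid}$ as well, but we do not prove a matching bound for $\hat R$. Under more regularity of the coefficients, this rate for $\Gamma$ is obtained in \cite{LLZ}. We also stress that Theorem \ref{T3} concerns uniform rates, so that its models depend on $n$. Central limit theorems and a data-driven choice between the classes are not treated here.
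\end{Remark}

\section{Conclusions}\label{s5}

After its two end points are averaged, the Fourier estimator of the integrated leverage is rate optimal on four nested classes of noise, and only the cutting frequencies change from one class to the next. This gives a precise meaning to the statement that it filters the noise automatically. The rate $n^{-1/8}$ of the existing literature depends on structural assumptions that go beyond the second moments of the noise. Without them, the best rates under exogenous noise are $n^{-1/9}$ for the integrated leverage and $n^{-2/19}$ for the stochastic leverage effect.

\appendix
\section*{Appendix: Proofs}
\setcounter{section}{1}\setcounter{Theorem}{0}

The constants $C$ depend only on $K$, and $Y=O_q(r)$ means $\|Y\|_q\le Cr$. For a Brownian motion $B$ and $2\le q\le8$, the Burkholder--Davis--Gundy and Minkowski inequalities give
\begin{equation}\label{bdg}
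\Big\|\int_0^1f\,dB\Big\|_q+\Big\|\int_0^1f\,dt\Big\|_q\le C\Big(\int_0^1\|f(t)\|_q^2\,dt\Big)^{1/2}.
\end{equation}
We put $|u|_N=(u,u)_N^{1/2}$, $c_l(dX)=\int_0^1e_{-l}\,dX$ and $x_s=c_s(dp)$. For a random sequence $u$, indexed by $|s|\le3M$ or by $|s|\le N$, let
\[
[u]_q=\sup\Big\{\Big\|\sum_s\lambda_su_s\Big\|_q:\ \lambda\text{ deterministic and complex},\ |\lambda|\le1\Big\}.
\]
By (\ref{bdg}) and Parseval's identity, $[x]_8\le C$. We omit the band index $k$ in statements that hold for both bands.

\begin{Lemma}\label{L1}
Let $\lambda$ be deterministic and $q\ge2$.
\begin{enumerate}
\item[(i)] $\||u|_N\|_q\le\max_{|l|\le N}\|u_l\|_q\le[u]_q$, and $\|(\lambda,u)_N\|_q\le N^{-1/2}|\lambda|_N[u]_q$.
\item[(ii)] $|c(f\,dt)|_N^2\le N^{-1}\int_0^1|f|^2dt$.
\item[(iii)] $|w(u,v)|_N=O_4(\sqrt N\,[u]_8[v]_8)$.
\item[(iv)] If $X,Y$ are real Brownian integrals whose integrands are $O_4(1)$ uniformly in time, and $\max_l|\lambda_l|\le C$, then
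$(\lambda c(dX),c(dY))_N=(\lambda,\one)_N\langle X,Y\rangle_1+O_2(N^{-1/2})$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Part (i) follows from Minkowski's inequality and the definitions, and (ii) is Bessel's inequality. For (iii), $\Phi_l(u,v)$ is the $l$-th Fourier coefficient of
\[
f=\frac1{|S|}\Big(\sum_{s\in S}u_se_s\Big)\Big(\sum_{|s|\le3M}v_se_s\Big),
\]
and $\|f(t)\|_4\le C[u]_8[v]_8$ for every $t$. Now use (ii) and $|l|\le N$. Part (iv) is the argument of \cite{MM}. With $\kappa=(2N+1)^{-1}\sum_l\lambda_le_l$, It\^o's formula shows that the remainder is
\[
\int_0^1\!\!\int_0^t\kappa(t-u)\,dX(u)\,dY(t)+\int_0^1\!\!\int_0^t\kappa(u-t)\,dY(u)\,dX(t).
\]
Since $\int_0^1|\kappa|^2\le C/N$, it suffices to apply (\ref{bdg}) twice.
\end{proof}

\begin{Lemma}\label{L2}
Let $\Delta=\sigma^2(1)-\sigma^2(0)$. There are $\F$-measurable sequences $g^1,g^2$ with $[g^k]_4\le C$ such that
\begin{gather*}
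|w^k(x,x)-g^k+\Delta\one|_N=O_4(N^{-1/2}),\qquad \Phi^1_0(x,x)=Q+O_2(M^{-1/2}),\\
(g^1,x)_N=\eta+O_2(N^{-1/2}),\qquad (g^1,g^2)_N=\Gamma+O_2(N^{-1/2}).
\end{gather*}
\end{Lemma}

\begin{proof}
Let $\mathcal D_k=|S_k|^{-1}\sum_{s\in S_k}e_s$, which is real and even, and let $A_k(t)=\int_0^t\mathcal D_k(t-u)\,dp(u)$. Then $A_k(t)=O_8(M^{-1/2})$. By It\^o's formula,
\[
\Phi_l(x,x)=c_l(\sigma^2dt)+2c_l(A\,dp)+\int_0^1\!\!\int_0^t\mathcal D(t-u)\big(e_{-l}(u)-e_{-l}(t)\big)\,dp(u)\,dp(t).
\]
The case $l=0$ gives the claim on $\Phi_0^1$. As $\int_0^1|\mathcal D|^2|e_l-1|^2\le4|l|/|S|^2$, the double integral is $O_4(\sqrt N/M)$. After multiplication by $2\pi\ii l$ it is $O_4(N^{-1/2})$. Moreover, $2\pi\ii l\,c_l(\sigma^2dt)=c_l(d\sigma^2)-\Delta$. Define
\[
g_l^k=c_l(\gamma\,dZ)+\mu_l\,c_l(NA_k\sigma\,dW),\qquad \mu_l=4\pi\ii l/N .
\]
Both integrands are $O_4(1)$, so $[g^k]_4\le C$. The omitted drift terms are covered by Lemma \ref{L1}(ii), which proves the first claim. Since $(\mu,\one)_N=0$, parts (ii) and (iv) of Lemma \ref{L1} give the claim on $(g^1,x)_N$, and also
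\[
(g^1,g^2)_N=\Gamma+|\mu|_N^2\,N^2\int_0^1A_1A_2\,\sigma^2dt+O_2(N^{-1/2}).
\]
Put $h=M^{-1/2}\le1/N$. It remains to show that $M\int_0^1A_1A_2\sigma^2dt=O_2(\sqrt h)$.

The integrand $MA_1A_2\sigma^2$ is $O_2(1)$, so we may restrict to $t\in[h,1-h]$. From $|\mathcal D_k(u)|\le C/(M\operatorname{dist}(u,\mathbb Z))$ we get $\int_h^{1-h}\mathcal D_k^2\le Ch/M$. Hence
\[
A_k(t)=\widetilde A_k(t)+O_8(\sqrt{h/M}),\qquad \widetilde A_k(t)=\int_{t-h}^t\mathcal D_k(t-u)\sigma(u)\,dW(u).
\]
Increments of $\sigma^2$ over a time at most $h$ are $O_4(\sqrt h)$. Up to $O_2(\sqrt h)$, the integrand therefore equals $Y_t=M\widetilde A_1(t)\widetilde A_2(t)\sigma^2(t-h)$, and by the It\^o isometry
\[
\E[Y_t\mid\F_{t-h}]=M\sigma^4(t-h)\int_0^h\mathcal D_1\mathcal D_2+O_2(\sqrt h).
\]
The bands are disjoint and the kernels are even, so $\int_0^{1/2}\mathcal D_1\mathcal D_2=0$. Thus $|\int_0^h\mathcal D_1\mathcal D_2|\le Ch/M$. Finally, the variables $Y_t-\E[Y_t\mid\F_{t-h}]$ are $O_2(1)$ and are orthogonal at time distances above $h$. Their integral is $O_2(\sqrt h)$.
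\end{proof}

We now add the noise. Put $\theta_s=\mathrm e^{2\pi\ii s/n}-1$ and
\[
z_s=\theta_s\sum_{j=1}^ne_{-s}(t_j)\zeta_j,\qquad L=w(x,z)+w(z,x),\qquad H=w(z,z).
\]
Since $6M<n$, the discrete Parseval identity and (H2) give
\begin{equation}\label{z}
[z]_8\le C\sqrt\alpha,\qquad \max_{|l|\le N}\|z_l\|_8\le CN/\sqrt n\le C/N .
\end{equation}

\begin{Lemma}\label{L3}
Let $v$ be $\F$-measurable with $[v]_4\le C$.
\begin{enumerate}
\item[(i)] On $\cl{all}$, $|L|_N=O_4(\sqrt{N\alpha})$ and $|H|_N=O_4(\sqrt N\alpha)$.
\item[(ii)] On $\cl{cond}$, $|L|_N=O_4(\sqrt\alpha)$ and $(L,v)_N=O_2(N^{-1/2})$.
\item[(iii)] On $\cl{ind}$, $\|(H,v)_N\|_2\le CN^{-1/2}\||H|_N\|_2$.
\item[(iv)] On $\cl{iid}$, $|H|_N=O_4(1)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Part (i) follows from (\ref{z}) and Lemma \ref{L1}(iii).

Under (H3), the first bound of (\ref{z}) holds conditionally on $\F$. Thus $\|\sum_s\lambda_sz_s\|_q\le C\sqrt\alpha\,\||\lambda|\|_q$ for $\F$-measurable $\lambda$ and $q\le8$. Each $L_l$ is such a sum with $|\lambda|=O_4(N/\sqrt M)=O_4(1)$. Each of the two terms of $(L,v)_N$ is also such a sum, and its coefficients are among the Fourier coefficients of
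\[
\frac1{(2N+1)|S|}\Big(\sum_{|l|\le N}2\pi\ii l\,\overline{v_l}\,e_l\Big)\Big(\sum_sx_se_{-s}\Big).
\]
Here $s$ runs over $S$ for $w(x,z)$, and over $|s|\le3M$ for $w(z,x)$. At each point this function is $O_2(N^{3/2}M^{1/2}/(NM))=O_2(N^{-1/2})$. Bessel's inequality completes (ii).

For (iii), note that $H$ is a function of $\zeta$ alone. Condition on $\zeta$ and use Lemma \ref{L1}(i).

For (iv), write $\Phi_l(z,z)=\sum_{j,j'}\beta_{jj'}\zeta_j\zeta_{j'}$, where
\[
\beta_{jj'}=|S|^{-1}\sum_{s\in S}\theta_s\theta_{l-s}\,e_{-s}(t_j)\,e_{s-l}(t_{j'}).
\]
For $l\ne0$ this matrix has trace zero. Its Hilbert--Schmidt norm satisfies $\|\beta\|_\HS^2=n^2|S|^{-2}\sum_s|\theta_s\theta_{l-s}|^2\le C\alpha^2/M$. By Whittle's inequality \cite{W}, a quadratic form in independent centred variables with bounded eighth moments differs from its mean by $O_4(\|\beta\|_\HS)$. Hence $H_l=O_4(N\alpha/\sqrt M)=O_4(1)$, while $H_0=0$.
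\end{proof}

Let $\bar\zeta_0,\bar\zeta_n$ be the differences between the end prices used by the estimator and $p(0),p(1)$. Summation by parts gives
\begin{equation}\label{y}
y=x+z+d+J\one,
\end{equation}
where
\[
J=\bar\zeta_n-\bar\zeta_0,\qquad d_s=\int_0^1\big(e_{-s}(\lfloor nt\rfloor/n)-e_{-s}(t)\big)dp(t)+\theta_s(\bar\zeta_n-\zeta_n).
\]
For $\widetilde\eta$ we have $J=\zeta_n-\zeta_0$. For the averaged end points, (H1) and (H2) give $J=O_8(n^{-1/4})=O_8(1/N)$. The step approximation of a smooth function $f$ has $L^2$ error at most $\|f'\|_{L^2}/n$. In both cases, therefore,
\[
[d]_8\le C(M+M^{3/2})/n\le C/N .
\]
We expand $\hat w=w(y,y)$ bilinearly. By Lemma \ref{L1}(iii), the terms containing $d$ but not $J$ have norm $O_4(N^{-1/2})$. The entries of the terms linear in $J$ are $O_4(NM^{-1/2}\|J\|_8)$. With Lemma \ref{L2} we obtain
\begin{equation}\label{w}
\hat w_l=g_l-\Delta+L_l+H_l+2\pi\ii lJ^2+r_l,\qquad |r|_N=O_4(N^{-1/2}+\|J\|_8).
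\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}]
Here $J=\zeta_n-\zeta_0$. By Lemma \ref{L3}(ii) and (iv), all terms of (\ref{w}) except $2\pi\ii lJ^2$ have norm $O_4(1)$. Moreover, $|y|_N=O_8(1)$, $|z+d|_N=O_8(1/N)$ and $\sum_{|l|\le N}l=0$. Hence
\[
\widetilde\eta=\frac{J^2}{2N+1}\sum_{|l|\le N}2\pi\ii l\,\overline{x_l}+O_2(1)=J^2\int_0^1D_N'\,dp+O_2(1).
\]
For the drift, $N^{-1}\E|\int D_N'a\,dt|^2\le C\sum_{|l|\le N}(l/N)^2\,\E|c_l(a\,dt)|^2\to0$ by dominated convergence. The martingale part has second moment $\int(D_N')^2\,\E[\sigma^2(t)]\,dt$. The function $(D_N')^2$ is symmetric about $1/2$, is bounded uniformly in $N$ on compact subsets of $(0,1)$, and has integral $4\pi^2N(N+1)/(6N+3)$. So $N^{-1}(D_N')^2dt$ converges weakly to the measure with mass $\pi^2/3$ at each end point. The claim follows, as $\E[\sigma^2(t)]$ is continuous and $J$ is independent of $\F$.
\end{proof}

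\begin{proof}[Proof of Theorem \ref{T2}]
Now $J=O_8(1/N)$, so (\ref{w}) becomes $\hat w=g-\Delta\one+L+H+r$ with $|r|_N=O_4(N^{-1/2})$. In particular, $|\hat w|_N=O_4(\sqrt N)$. By (\ref{z}) and (\ref{y}), $|y-x|_N=O_8(1/N)$. By Lemma \ref{L1}(i), $(\one,x)_N$ and $(\one,g)_N$ are $O_4(N^{-1/2})$. The constant $\Delta\one$ cancels from $\hat\Gamma$. With $\beta=\max_k\||L^k+H^k|_N\|_4$, Lemma \ref{L2} yields
\begin{align}
\hat\eta-\eta&=(L^1+H^1,x)_N+O_2(N^{-1/2}),\label{e1}\\
\hat\Gamma-\Gamma&=(L^1+H^1,g^2)_N+(g^1,L^2+H^2)_N+O_2(N^{-1/2}+\beta^2).\label{e2}
\end{align}
The three inner products are $O_2(\beta)$. Lemma \ref{L3} gives $\beta\le C\sqrt{N\alpha}$ on $\cl{all}$. On $\cl{cond}$ it gives
\[
\beta\le C(\sqrt\alpha+\sqrt N\alpha)\le C(N^{-1/2}+\sqrt N\alpha).
\]
On $\cl{ind}$, parts (i)--(iii) show that the inner products are $O_2(N^{-1/2}+\alpha)$. As $\alpha\le N^{-1}+N\alpha^2$, the error (\ref{e2}) is then $O_2(N^{-1/2}+N\alpha^2)$. On $\cl{iid}$, parts (ii)--(iv) show that (\ref{e1}) is $O_2(N^{-1/2})$. This proves all the bounds for $\hat\eta$.

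Next, $\hat Q-Q=2\Phi^1_0(x,z)+O_2(1/N+\alpha)$. The cross term is $O_2(\sqrt\alpha)$ on $\cl{all}$ and, by conditioning as in Lemma \ref{L3}(ii), $O_2(\sqrt{\alpha/M})$ on $\cl{cond}$. Finally, on $G$,
\[
|\hat R-R|\le\min\big\{2,\ C(|\hat\eta-\eta|+|\hat Q-Q|+|\hat\Gamma-\Gamma|)\big\}.
\]
This is trivial if one of the last two errors exceeds $1/(2K)$, and otherwise it follows from $|R|\le1$. On $\cl{all}$ and $\cl{cond}$ the bound by $2$ lets us assume $\beta\le1$, so that $\beta^2\le\beta$. The bounds for $\hat R$ follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
In this proof the constants are absolute. We take $\epsilon$ of order $c_0r_n$, with $c_0>0$ small and fixed, and let $n\to\infty$.

\medskip\noindent\emph{Step 1: reductions.} In each case we build two models and a random element $\Xi$, consisting of the data and of some variables revealed to the statistician, with two properties.
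\begin{enumerate}
\item[(a)] The two laws of $\Xi$ are at total variation distance $\TV\le1/5$.
\item[(b)] For some function $F=F(\Xi)$, the event $G\cap\{\vartheta\ge F+c_1\epsilon\}$ has probability at least $0.9$ in one model, and $G\cap\{\vartheta\le F-c_1\epsilon\}$ has probability at least $0.9$ in the other.
\end{enumerate}
Considering the test $1_{\{\hat\vartheta>F\}}$, we see that the two probabilities of $G\cap\{|\hat\vartheta-\vartheta|\ge c_1\epsilon\}$ add up to at least $0.6$. This is more than we need.

Each noise will be a mixture of centred Gaussian vectors with covariance at most $2\,\mathrm{Id}$. Its unconditional covariance $\Sigma_\zeta$ will be the same in the two models. Adding an independent $\mathcal N(0,2\,\mathrm{Id}-\Sigma_\zeta)$ vector then makes the noise white and does not increase $\TV$. The moment bound in (H2) holds for $K\ge K_0$.

We may assume that $n$ is a power of two. Otherwise take a power of two $n'=\tau n$ with $1/2<\tau\le1$, and the models built for $n'$. On $[0,\tau]$ use the price $\sqrt\tau\,p(t/\tau)$ and the noise $\sqrt\tau\,\zeta$. Afterwards continue with the constant volatility $\sigma^2(1)$ and, before whitening, with no noise. In our models, outside an event of probability $0.01$, $\sigma^2(1)$ is one and the same function of the revealed variables. So $\TV$ grows by at most $0.02$. The effect on the targets is to multiply $\eta$ by $\sqrt\tau$ and, in the formula for $R$, to add $(1/\tau-1)\sigma^2(1)$ to $Q$. Neither change affects the verification of (b).

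\medskip\noindent\emph{Step 2: notation.} We work with the vector of returns multiplied by $\sqrt n$. For a function $u$ on $[0,1]$, let $u_I$ be its mean over an interval $I$, and let $\D_u$ be the diagonal matrix of its means over the $n$ sampling intervals. For a power of two $m\le n$, let $P_m$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that are constant on each of the $m$ consecutive blocks of length $n/m$.

A vector $\varepsilon\in\mathbb R^n$ defines the noise $\zeta_j=n^{-1/2}\sum_{i\le j}\varepsilon_i$, whose rescaled returns are $\varepsilon$. If $P_m\varepsilon=0$, the partial sums restart in each block, and the Cauchy--Schwarz inequality gives $|\zeta|^2\le nm^{-2}|\varepsilon|^2$. Thus, in operator norm,
\begin{equation}\label{poin}
P_m\varepsilon=0\quad\Longrightarrow\quad\|\operatorname{Cov}\zeta\|\le nm^{-2}\,\|\operatorname{Cov}\varepsilon\| .
\end{equation}
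The symmetrized Kullback--Leibler divergence of $\mathcal N(0,\Sigma_0)$ and $\mathcal N(0,\Sigma_1)$ equals $\frac12\operatorname{tr}\big(\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\big)$. If $\Sigma_0,\Sigma_1\ge\Sigma/2>0$, Pinsker's inequality therefore gives
\begin{equation}\label{gauss}
\TV\big(\mathcal N(0,\Sigma_0),\mathcal N(0,\Sigma_1)\big)\le\|\Sigma^{-1/2}(\Sigma_1-\Sigma_0)\Sigma^{-1/2}\|_\HS .
\end{equation}

Let $B_0,\dots,B_3$ be independent Brownian motions generating $(\F_t)$, and put $\nu=1/20$. All prices start at zero. We call a process \emph{stopped} if it is frozen when its modulus first reaches $1/4$. Let $X^*$ be the stopped $\nu B_0$, let $dp^*=\sqrt{1+X^*}\,dB_0$, and put $\eta^*=\langle p^*,X^*\rangle_1$. With probability above $0.99$ no stopping occurs. Then $\langle X^*,X^*\rangle_1=\nu^2$ and $\nu/2\le\eta^*\le2\nu$.

\medskip\noindent\emph{Step 3: the prices used in Steps 4 and 5.} Put $U(t)=\epsilon^2(1-t)\sin(B_1(t)/\epsilon)$ and
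\[
dp^\pm=dp^*+\cos(B_1/\epsilon)\,dB_1+\sin(B_1/\epsilon)\,dB_2+\sqrt{1\pm U}\,dB_3 .
\]
Then $\sigma^2=3+X^*\pm U$. By It\^o's formula, $U$ has bounded drift and martingale part $\int\epsilon(1-t)\cos(B_1/\epsilon)\,dB_1$. So both models have the form (\ref{mod}) with bounded coefficients, and
\[
\eta=\eta^*\pm\epsilon\int_0^1(1-t)\cos^2(B_1/\epsilon)\,dt=\eta^*\pm\frac\epsilon4+O_2(\epsilon^2).
\]
The last equality uses $\E\exp(2\ii(B_1(t)-B_1(s))/\epsilon)=\exp(-2|t-s|/\epsilon^2)$. If $X^*$ is not stopped, then $Q=3+\int X^*dt+O(\epsilon^2)$ and $\Gamma=\nu^2+O(\epsilon^2)$. We reveal $B_0,B_1,B_2$. Property (b) holds for $\eta$ with $F=\eta^*$, and for $R$ with $F=\eta^*\nu^{-1}(3+\int X^*dt)^{-1/2}$.

After the revealed part of the price is subtracted, the data are $\xi^\pm+\varepsilon^\pm$, where $\xi^\pm$ is conditionally $\mathcal N(0,\mathrm{Id}\pm\D_U)$. To prove (a), we bound the mean of the conditional total variation distance. We use
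\begin{equation}\label{U}
|U|\le\epsilon^2,\qquad \E|U(t)-U(s)|^2\le C\epsilon^2|t-s| .
\end{equation}
Since $U$ and $-U$ have the same law, the two noises of each pair below have the same unconditional covariance.

\medskip\noindent\emph{Step 4: the classes $\cl{all}$, $\cl{cond}$ and $\cl{iid}$.} Write $\Pi=\mathrm{Id}-P_M$.

For $\cl{all}$, let $M$ be the least power of two with $M^2\ge n\epsilon^4$. Put $\xi=(\mathrm{Id}\pm\D_U)^{-1/2}\xi^\pm$, which is standard normal given the revealed variables, and $\varepsilon^\pm=\Pi(\xi-\xi^\pm)$. Given $U$, the covariance of $\varepsilon^\pm$ has norm at most $\epsilon^4$, so the noise is admissible by (\ref{poin}). The data equal $\xi+P_M(\xi^\pm-\xi)=(\mathrm{Id}+E^\pm)\xi$, where $E^\pm$ has rank at most $M$ and norm at most $\epsilon^2$. By (\ref{gauss}),
\[
\TV^2\le C\epsilon^4M\le C\epsilon^6\sqrt n,
\]
which is small for $\epsilon=c_0n^{-1/12}$.

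For $\cl{cond}$, let $M$ be the least power of two with $M^2\ge n\epsilon^2$. Given $\F$, let $\varepsilon^\pm$ be $\mathcal N(0,\Pi\D_{\epsilon^2\mp U}\Pi)$. Then (H3) holds by (\ref{poin}). The conditional covariances of the data differ by $2(\D_U-\Pi\D_U\Pi)$, which has rank at most $2M$ and norm at most $4\epsilon^2$. Hence $\TV^2\le C\epsilon^4M\le C\epsilon^5\sqrt n$, which is small for $\epsilon=c_0n^{-1/10}$.

For $\cl{iid}$, take $\mathcal N(0,2)$ noise and use the spectral argument of \cite{GJ}. The variable $\zeta_0$ is observed. Once it is removed, $\operatorname{Cov}\varepsilon$ has the eigenvalues $8n\sin^2\frac{(2j-1)\pi}{4n+2}\ge j^2/(Cn)$, $1\le j\le n$. Applying (\ref{gauss}) with $\Sigma=\mathrm{Id}+\operatorname{Cov}\varepsilon$ gives $\TV^2\le4\epsilon^4\|\Sigma^{-1}\|_\HS^2\le C\epsilon^4\sqrt n$. This is small for $\epsilon=c_0n^{-1/8}$.

\medskip\noindent\emph{Step 5: the target $\eta$ on $\cl{ind}$.} The noise can no longer depend on $U$. Instead, it will have an independent random variance at each scale and location. Let $\epsilon=c_0n^{-1/9}$ and let $M\asymp n^{4/9}$ be a power of two.

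We pass to the orthonormal Haar basis of $\mathbb R^n$. It consists of a constant vector and of vectors $\psi_I$, where $I$ is a dyadic interval of length $1/m$ and the \emph{level} $m$ runs through $1,2,4,\dots,n/2$. In this basis the diagonal entries of $\D_U$ are $U_{[0,1]}$ and the $U_I$. Vectors of one level $m$ have disjoint supports, and the coarser ones span the range of $P_m$. If $I',I''$ are the halves of $I$, then by (\ref{U})
\[
\E|P_m\D_U\psi_I|^2=\tfrac14\,\E(U_{I'}-U_{I''})^2\le C\epsilon^2/m .
\]
So the off-diagonal part of $\D_U$ has mean squared Hilbert--Schmidt norm at most $C\epsilon^2\log n\to0$. By (\ref{gauss}), we may assume that the Haar coefficients of $\xi^\pm$ are conditionally independent, with variances $1\pm U_I$.

For each level $m\ge M$ put $a_m=mM/n$. Let $k_m$ be the largest power of two not exceeding $\min(m,a_m\sqrt m/\epsilon)$; for large $n$ this minimum exceeds one. Divide $[0,1]$ into $k_m$ equal cells $\mathcal C$, and draw independent variables $\omega_{m,\mathcal C}$ with density $2\sin^2(\pi\omega)$ on $[0,1]$. Given these, let the Haar coefficients of $\varepsilon$ be independent centred Gaussian variables, with variance $a_m\omega_{m,\mathcal C}$ for $I\subset\mathcal C$ of level $m\ge M$. The first $M$ coefficients are zero. This noise is taken independent of $\F$ and is the same in both models. By (\ref{poin}), applied to each level, its covariance given the $\omega$'s has norm at most
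\[
\sum_{m\ge M}na_m/m^2=\sum_{m\ge M}M/m\le2 .
\]

Given the revealed variables, the levels of the data are independent. Their squared Hellinger distances can thus be summed, and the mean of the sum bounds $\TV^2$. The first $M$ coefficients contribute at most $C\epsilon^4M$.

At a level $m\ge M$, we first replace each $U_I$ by the mean $U_{\mathcal C}$ over its cell. This changes nothing if $k_m=m$. Otherwise, conditioning on the $\omega$'s shows that the mean squared Hellinger cost is at most $C\sum_I\E(U_I-U_{\mathcal C})^2\le Cm\epsilon^2/k_m$. After the replacement the cells are independent, and the data in a cell arise from $a_m\omega_{m,\mathcal C}\pm U_{\mathcal C}$ through a Markov kernel that is the same in both models. The square root of the density of $\omega$ has a derivative in $L^2(\mathbb R)$. So each cell contributes at most $C(U_{\mathcal C}/a_m)^2\le C\epsilon^4/a_m^2$. By the triangle inequality and the choice of $k_m$, level $m$ contributes at most
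\[
C\Big(\frac{m\epsilon^2}{k_m}1_{\{k_m<m\}}+\frac{k_m\epsilon^4}{a_m^2}\Big)\le C\,\frac{\epsilon^3\sqrt m}{a_m}=C\,\frac{\epsilon^3n}{M\sqrt m}.
\]
Summing over the dyadic $m\ge M$, we obtain (a) from
\[
\TV^2\le C\big(\epsilon^4M+\epsilon^3nM^{-3/2}\big)+o(1)\le C(c_0^4+c_0^3)+o(1).
\]

\medskip\noindent\emph{Step 6: the target $R$ on $\cl{ind}$.} Now the variance of the noise will imitate additional volatility of volatility. Let $N\asymp n^{4/19}$ be a power of two, and put $M=N^2$, $\epsilon=c_0/\sqrt N$, $\alpha=M^2/n\asymp n^{-3/19}$ and $\Pi=\mathrm{Id}-P_M$.

Let $\Lambda_I$ be the Schauder functions, that is, the primitives of the orthonormal Haar functions on $[0,1]$. At level $m$, $\Lambda_I$ is supported by $I$ and bounded by $m^{-1/2}$. We have $B_1(t)=\chi_0t+\sum_I\chi_I\Lambda_I(t)$, uniformly in $t$, with independent standard normal coefficients. Let $\bar B$ be this series restricted to the levels $m<n^2$.

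Let $\varsigma_I$ be i.i.d., independent of $\F$, bounded and symmetric, with the same first $39$ moments as $\mathcal N(0,1)$. The $20$-point Gauss--Hermite rule provides such a law. Matching moments is a classical device in lower bounds, see \cite{LNS}. Put
\[
V=\nu\sqrt\epsilon\sum_{N\le m<n^2}\ \sum_{|I|=1/m}\varsigma_I\Lambda_I .
\]
Since $\sqrt{\epsilon/N}\asymp\sqrt{c_0}\,n^{-3/19}$, for small $c_0$ we have
\begin{equation}\label{V}
|V|\le C\sqrt{\epsilon/N}\le\alpha,\qquad \E|V(t)-V(s)|^2\le\epsilon|t-s| .
\end{equation}
In both models $dp=dp^*+\sqrt{1+X}\,dB_3$, so that $\sigma^2=2+X^*+X$, and the noise is independent of $\F$. We reveal $B_0$ and a function $\Theta$.
\begin{itemize}
\item Model 0: $X$ is the stopped $\nu\sqrt{1+\epsilon}\,B_1$, $\varepsilon\sim\mathcal N(0,\alpha\Pi)$, and $\Theta=\nu\sqrt{1+\epsilon}\,\bar B$.
\item Model 1: $X$ is the stopped $\nu B_1$, $\varepsilon\sim\mathcal N(0,\Pi\D_{\alpha+V}\Pi)$ given $V$, and $\Theta=\nu\bar B+V$.
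\end{itemize}
The two noises are admissible by (\ref{poin}) and (\ref{V}), and they have the same covariance because $\E V=0$.

If there is no stopping, then $\eta=\eta^*\ge\nu/2$, and $\Gamma$ equals $\nu^2(2+\epsilon)$ in Model 0 and $2\nu^2$ in Model 1. As $\alpha=o(\epsilon)$, in both models $Q=\bar Q+o_\PP(\epsilon)$ with $\bar Q=2+\int(X^*+\Theta)\,dt$. So (b) holds with $F=\eta^*\nu^{-1}\big(\bar Q(2+\epsilon/2)\big)^{-1/2}$.

We turn to (a), and first compare the laws of $\Theta/\nu$, whose coefficients are independent. The first $N$ have law $\mathcal N(0,1+\epsilon)$ or $\mathcal N(0,1)$, and contribute at most $\epsilon\sqrt N=c_0$ by (\ref{gauss}). Each of the others has the law of $\chi+\sqrt\epsilon\,\chi'$ or of $\chi+\sqrt\epsilon\,\varsigma$, with $\chi,\chi'$ independent standard normal. Expand the shifted normal density by Taylor's formula in $L^1(\mathbb R)$. The terms up to order $39$ agree, so these two laws are at distance at most $C\epsilon^{20}$. Their total contribution is at most $Cn^2\epsilon^{20}\to0$.

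It remains to compare the conditional laws of the data given $\Theta$, on average over the law of $\Theta$ in Model 1. We may assume $\sup|\Theta|\le1/5$, an event of probability above $0.99$. The remainder $B_1-\bar B$ is independent of $(\Theta,V)$, tends to zero uniformly, and satisfies $\E\|\D_{B_1-\bar B}\|_\HS^2\le C/n$. At a cost $o(1)$ in $\TV$ we may thus ignore both the stopping of $X$ and this remainder. After subtraction of $p^*$, the data are then centred Gaussian with covariance
\[
\Sigma=\mathrm{Id}+\D_\Theta+\alpha\Pi\quad\text{in Model 0},\qquad \Sigma-\D_V+\Pi\D_V\Pi\quad\text{in Model 1, given }V.
\]
Now $\D_V-\Pi\D_V\Pi=P_M\D_VP_M+P_M\D_V\Pi+\Pi\D_VP_M$, and by (\ref{V})
\[
\E\|\Pi\D_VP_M\|_\HS^2\le M\sum_{|I|=1/M}\int_I\E(V(t)-V_I)^2dt\le\epsilon\to0 .
\]
So we may replace the second covariance by $\Sigma-\sum_{|I|=1/M}V_I\pi_I\pi_I^\top$, where $\pi_I$ is the normalized indicator of the block $I$.

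The matrix $\Sigma$ is block diagonal, and $s_I:=\pi_I^\top\Sigma^{-1}\pi_I\le2$. Given $\Theta$, the $\varsigma_I$ remain independent. Hence the data in the $N$ cells $\mathcal C$ of length $1/N$ are conditionally independent in both models. If $\varphi_v$ is the $\mathcal N(0,v)$ density, then $\int\varphi_{1-u}\varphi_{1-u'}/\varphi_1=(1-uu')^{-1/2}$. The chi-square divergence in a cell is therefore
\[
\E\Big[\prod_{I\subset\mathcal C}(1-s_I^2V_IV_I')^{-1/2}\ \Big|\ \Theta\Big]-1,
\]
where $V'$ is a conditionally independent copy of $V$. A cell contains $N$ blocks, so $\sum_{I\subset\mathcal C}|V_IV_I'|\le C\epsilon$ by (\ref{V}). A first-order expansion bounds the divergence by
\[
2\sum_{I\subset\mathcal C}\E[V_I\mid\Theta]^2+C\epsilon^2 .
\]
By symmetry of $\varsigma$ and the inequality $|\sinh u|\le|u|\cosh u$,
\[
\big|\E[\varsigma\mid\chi+\sqrt\epsilon\,\varsigma=u]\big|=\frac{\big|\E[\varsigma\sinh(\sqrt\epsilon\,\varsigma u)\,\mathrm e^{-\epsilon\varsigma^2/2}]\big|}{\E[\cosh(\sqrt\epsilon\,\varsigma u)\,\mathrm e^{-\epsilon\varsigma^2/2}]}\le C\sqrt\epsilon\,|u| .
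\]
The variables $\E[\varsigma_I\mid\Theta]$ are thus independent and centred, with variance at most $C\epsilon$. It follows that $\|\E[V(t)\mid\Theta]\|_2^2\le C\epsilon^2/N$ for all $t$. The Kullback--Leibler divergence is additive over the cells and, in each cell, at most the chi-square divergence. Its mean is therefore at most
\[
C\epsilon^2(M/N+N)\le Cc_0^2 .
\]
By Pinsker's inequality, altogether $\TV\le0.01+Cc_0+o(1)$. This proves (a) and the theorem.
\end{proof}

\end{document}
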